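# Simulating Resets in POMDPs Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an agent following a single trajectory in an unknown POMDP can simulate a reset button. Take any episodic learner that uses $N$ episodes and keeps from each a summary with at most $k$ values. In every POMDP with at most $S$ states, our algorithm produces a run of this learner that is $\delta$-close to a run with true resets to one random, unknown belief state. The cost, in episodes and in computation, is *polynomial* in $S$, $N$, $k$ and $1/\delta$, with *no dependence* on a mixing or homing time. In connected POMDPs it follows that any such learner which finds near optimal policies from every initial belief yields a reset-free agent with near optimal average reward, at a cost that is also polynomial in a given horizon time. The dependence on $k$ cannot in general be made polylogarithmic. With unrestricted computation, it can be replaced by a polynomial dependence on the numbers of actions and observations.

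## 1 Introduction

We study how much a reset button is worth in a partially observable Markov decision process (POMDP). Much of what is known about exploration in POMDPs assumes one: each episode begins with a fresh draw from a fixed distribution (Jin et al., 2020; Liu et al., 2022; Golowich et al., 2022). A lifelong agent must begin each episode wherever the last one ended, and it cannot see where that is.

Even-Dar et al. (2005) replace the button by a *homing strategy*, which approximately erases the starting state. They show that a random walk homes in every connected POMDP. Given a homing strategy of length $K_H$, they obtain near optimal average reward in a number of steps polynomial in $K_H$ and exponential in a horizon time. However, $K_H$ can be enormous. If two combination locks each open onto the start of the other, a random walk needs exponentially many steps to forget which lock it began in. If some transitions are rare, $K_H$ is not bounded by any function of the number of states. The later spectral algorithms for a single trajectory also assume that the hidden state mixes (Azizzadenesheli et al., 2016; Xiong et al., 2022; Russo et al., 2025).

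Deterministic automata need no such assumption. Rivest and Schapire (1993) construct a homing sequence while learning, and so run a reset-based learner without resets at polynomial cost. Their method detects a failed reset through an exact contradiction. Dean et al. (1995) allow noisy outputs, but require deterministic transitions and a known distinguishing sequence. Wolfe et al. (2005) and Wiewiora (2005) learn stochastic models from one trajectory, with empirical or asymptotic guarantees. Nguyen and Cheng (2023) give a reduction for observed states, in which resets are available and their number is minimized. We know of no earlier polynomial simulation of resets in general POMDPs.

We give such a simulation (Theorem 3.1). It treats the learner as a black box, builds no model, and assumes only a bound on the number of states. There are two restrictions. First, the simulated button leads to a belief state that the agent does not choose. This is unavoidable, since the initial state may never be seen again. Second, the cost is polynomial in the number $k$ of outcomes that the learner distinguishes in an episode. Statistical query learners (Kearns, 1998) need only $k=2$, and the algorithm of Jin et al. (2020) keeps three observations per episode. Section 5 shows that some restriction of this kind is necessary.

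The simulation can run while the agent spends almost all of its episodes exploiting. We use this to turn episodic learners that work from every initial belief into lifelong learners (Theorem 4.1). Compared with Even-Dar et al. (2005), the homing time disappears, and the exponential in the horizon is replaced by the cost of the episodic learner. In exchange, the bound is polynomial in the number of states and uses a stronger notion of horizon time. Our polynomials have high degree, and we have not tried to lower it.

The main idea is that the agent never has to return to the reference belief. It is enough to write that belief as a *signed* combination of later ones, and to combine measurements with the same coefficients. Such combinations keep appearing when the hidden state follows a fixed Markov chain. The learner's episodes could disturb the chain, so we hide them among many replays of its past episodes.

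The proof borrows several tools. That about $\sqrt m$ insertions among $m$ steps go unnoticed is the square root law of steganography (Filler et al., 2009). We also use barycentric spanners (Awerbuch and Kleinberg, 2008), the determinant potential of linear bandits (Dani et al., 2008), and a count of discoveries in the spirit of $E^3$ (Kearns and Singh, 1998).

## 2 Preliminaries

A POMDP has $S$ hidden states, finite sets $A$ of actions and $O$ of observations, and probabilities $\Pr[o,s'\mid s,a]$. Each observation includes a reward in $[0,1]$. The agent knows $S$; an upper bound serves equally well. A *belief state* $B$ is a distribution over states. Distance between distributions means total variation, which is half the $\ell_1$ distance.

An *experiment* $e$ is a randomized strategy that starts with an empty history, stops within $H$ steps, and reports an *outcome* in $\{1,\dots,k\}$ computed from what it saw. When $e$ is started at $s$, let $P_e(s,s')$ be the probability that it ends at $s'$, and let $f_{e,y}(s)$ be the probability of outcome $y$. The *null* experiment takes no action and reports 1.

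An *$(N,k)$-learner* is a randomized algorithm that adaptively chooses $N$ experiments, called *queries*, and receives an outcome for each. We assume that it runs to completion whatever outcomes it receives. Its *transcript* consists of its coins and these outcomes. With *resets to $B$*, each query $e$ is answered by a fresh outcome, equal to $y$ with probability $f_{e,y}\cdot B$. We write $Q_B$ for the resulting law of the transcript. A learner that only needs approximate means of bounded statistics of episodes can round each statistic randomly to a bit and average, so it has $k=2$.

Let $R_t^\pi(B)$ be the expected reward per step of strategy $\pi$ over $t$ steps from $B$, and let $R_t^*(B)=\max_\pi R_t^\pi(B)$. The sequence $t\max_B R_t^*(B)$ is subadditive, so we may define

$$R^*=\lim_{t\to\infty}\max_B R_t^*(B)=\inf_t\max_B R_t^*(B).$$

No strategy has a limiting expected average reward above $R^*$. We call $\tau$ a *$\gamma$-horizon time* if

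$$|R_t^*(B)-R^*|\le\gamma\qquad\text{for all } t\ge\tau \text{ and all } B.$$

Unlike the definition of Even-Dar et al. (2005), this also bounds what other strategies can gain in the short run. If $t|R_t^*(B)-R^*|\le\Delta$ for all $t$ and $B$, one may take $\tau=\lceil\Delta/\gamma\rceil$.

A POMDP is *connected* if each state can be reached from each other state with positive probability. Horizon times then exist for all $\gamma>0$ (Lemma 4.4). Connectivity is not used in Section 3.

## 3 Simulated Resets

Algorithm 1 works in $J$ phases. In phase $j$ it tries to complete one run of a learner $\mathcal L_j$. It also receives a *background* experiment $x_j$, which represents what the agent would otherwise be doing. Both may depend on earlier phases. The algorithm keeps a list $\mathcal E$ of the queries from earlier phases, of length at most $L=1+JN$.

A phase has $W$ *windows*, a window has $m$ *slots*, and one experiment is run in each slot. Given $\delta,q\in(0,1]$, set

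$$\kappa=\frac{\delta}{3SkN},\quad b=\Big\lceil\frac{SN}{\delta}\Big\rceil,\quad W=\Big\lceil\frac{SNb}{\delta}\Big\rceil,\quad v=\Big\lceil\frac{W}{\kappa^2\delta}\Big\rceil,\quad \beta=\frac{\delta^2}{2WvS},$$

$$\eta=\frac{\kappa^2}{4Lk},\qquad m=\Big\lceil\frac{4Wv^2L}{q\beta\delta^2}+\frac{2WL^2}{q\eta^2\delta}\Big\rceil,\qquad p=\frac vm\le\frac q4 .$$

```
E := (null)
for j = 1 to J do
    Draw c uniformly from {1,...,W}; no query is pending
    for w = 1 to W do
        for m slots do
            With probability 1-p, make an ordinary move:
                with probability q, run a uniform entry of E (a replay);
                otherwise run x_j
            With probability p, run the pending query (a probe);
                if there is none, make an ordinary move and do not count it
        end
        if w = c then
            Start L_j; its first query becomes pending
        else if a query is pending and (1) has a solution then
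            Answer it by (2); the next query, if any, becomes pending
    end
    Append to E every query issued in this phase
end
```

**Algorithm 1:** Reset simulation

Let $p'=(1-p)q/|\mathcal E|$ be the probability that a slot is a counted replay of a given entry. The *signature* of window $w$ and, if a query is pending, its *reading* are

$$\sigma_w(e,y)=\frac{\#\{\text{counted replays of entry } e \text{ with outcome } y\}}{mp'},\qquad g_w(y)=\frac{\#\{\text{probes with outcome } y\}}{v}.$$

To answer a query, the algorithm looks for real coefficients $\alpha_w$, indexed by the windows during which this query has been pending, such that

$$\|\alpha\|_1\le S,\qquad \Big\|\sigma_c-\sum_w\alpha_w\sigma_w\Big\|_\infty\le(S+1)\eta.\tag{1}$$

It then draws the answer from

$$\hat g=\text{a distribution nearest in }\ell_1\text{ to }\sum_w\alpha_wg_w.\tag{2}$$

Both steps are linear programs. So the algorithm runs $JWm=\mathrm{poly}(S,N,k,J,1/q,1/\delta)$ experiments. Its computation, apart from running the learners and the experiments, is polynomial in the same quantities.

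Let $u_w$ be the empirical distribution of the hidden states at which the slots of window $w$ begin. The *reference belief* of phase $j$ is $B_j=u_c$. Let $\bar B_j$ be the average of $u_w$ over the phase. Let $Z_j$ be the transcript of $\mathcal L_j$, or a failure symbol if the run is unfinished.

**Theorem 3.1** *Run Algorithm 1 with $(N,k)$-learners in any POMDP with $S$ states, from any state. On an extension of the probability space there are transcripts $Z_j^*$ such that:*

*(i) given everything up to the end of window $c$ of phase $j$, including the hidden states, $Z_j^*$ has the law $Q_{B_j}$ of $\mathcal L_j$ with resets to $B_j$;*

*(ii) $\sum_j\Pr[Z_j\ne Z_j^*]\le3S^2+6\delta J$.*

*Moreover,*

*(iii) if each $U_j$ is a set of states determined before phase $j$, then $\sum_j\big|\mathbb E\,\bar B_j(U_j)-\mathbb E\,B_j(U_j)\big|\le3S^2+\delta J$.*

Part (iii) says that the reference belief is typical of where the agent spends its slots, which we will need in Section 4. Before the proof, we record what happens with a single learner. Take $q=1$ and $J=\lceil3S^2/\delta\rceil$, and output $Z_j$ for a uniformly random $j$.

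**Corollary 3.2** *For every $(N,k)$-learner and every POMDP with $S$ states, $\mathrm{poly}(S,N,k,1/\delta)$ consecutive experiments suffice to output a transcript $Z$ with the following property. There is a random belief state $B$ such that $(B,Z)$ is within distance $7\delta$ of $(B,Z^*)$, where $Z^*$ has law $Q_B$ given $B$.*

### 3.1 Familiar Queries

A query can spoil a phase in two ways. It may make a transition that the replays do not make, or measure something that they do not measure. We first show that this happens in few phases.

Call a pair $(s,s')$ *open* if $P_e(s,s')\ge\beta$ for some $e\in\mathcal E$, and *closed* otherwise. Let $F$ be the matrix whose rows are the vectors $f_{e,y}$ for $e\in\mathcal E$ and $y\le k$. Put

$$\lambda=\frac{\kappa^4}{4L},\qquad C=\frac{2L}{\kappa^2},\qquad V=\lambda I+F^\top F.$$

**Definition 3.1** *A query $e$ is familiar if $P_e(s,s')<\beta$ for every closed pair, and $f_{e,y}^\top V^{-1}f_{e,y}\le C$ for every $y$. Otherwise it is novel.*

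The algorithm never needs to know which queries are familiar.

**Lemma 3.3** *In every execution, at most $S^2+2S\le 3S^2$ phases issue a novel query.*

**Proof:** A query that violates the first condition opens a closed pair when it is appended to $\mathcal E$. This happens in at most $S^2$ phases.

Suppose that $t$ phases violate the second condition. Since $\det(V+ff^\top)=(1+f^\top V^{-1}f)\det V$, each of them multiplies $\det V$ by more than $1+C$. No phase decreases $\det V$, and initially $\det V\ge\lambda^S$.

For each $e$ we have $\sum_y\|f_{e,y}\|_2^2\le\sum_{y,s}f_{e,y}(s)=S$. So the trace of $V$ is at most $S(\lambda+L)$, and $\det V\le(\lambda+L)^S$ throughout. As $L/\lambda=C^2$,

$$(1+C)^t\le(1+C^2)^S\le(1+C)^{2S}.\qquad\square$$

### 3.2 A Single Phase

We now fix a phase and condition on everything before it, including the hidden state. The *path* is the sequence of hidden states at which its $Wm$ slots begin. An ordinary move has transition matrix

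$$P=(1-q)P_{x_j}+\frac q{|\mathcal E|}\sum_{e\in\mathcal E}P_e.$$

We compare the real phase with two other processes. In the *ideal* process, the path is a Markov chain with matrix $P$, independent of the uniform index $c$. The *censored* process coincides with the real one until a novel query is issued, and makes only ordinary moves afterwards.

**Lemma 3.4** *The laws of the pair consisting of $c$ and the path in the censored and ideal processes are within distance $\delta$.*

**Proof:** Let $e$ be familiar, put $P'=(1-p)P+pP_e$, and fix $s$. We bound $(\sqrt{P'}-\sqrt P)^2$ at each entry $(s,s')$. We use that $(\sqrt x-\sqrt z)^2$ is at most $|x-z|$, and at most $(x-z)^2/z$ when $z>0$.

- If $P_e\le P$ at this entry, the term is at most $p^2P(s,s')$.
- If $P_e>P$ and the pair is open, then $P(s,s')\ge q\beta/L$. The term is at most $p^2P_e(s,s')L/(q\beta)$.
- If $P_e>P$ and the pair is closed, the term is at most $pP_e(s,s')\le p\beta$.

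The sum over $s'$ is therefore at most $h=2p^2L/(q\beta)+pS\beta$. By the choice of parameters,

$$Wmh=\frac{2Wv^2L}{mq\beta}+WvS\beta\le\delta^2.$$

Thus the affinity $\sum_{s'}\sqrt{P'(s,s')P(s,s')}$ is at least $1-h/2$.

In the censored process, condition on $c$ and on the path so far, ending at $s$. The law of the next state is a mixture of $P(s,\cdot)$ and rows $P'(s,\cdot)$ of the above kind. Affinity is concave, so this law also has affinity at least $1-h/2$ with $P(s,\cdot)$. Summing out the states from last to first shows that the two joint laws have affinity at least $(1-h/2)^{Wm}\ge1-\delta^2/2$. Finally, laws with affinity $a$ are within distance $\sqrt{2(1-a)}$. $\square$

A set of windows *spans* a vector $u$ if $u=\sum_w\alpha_wu_w$ over this set, with $\|\alpha\|_1\le S$. The phase is *recurrent* if there are $N$ sets of windows after $c$ that each span $u_c$, with each set lying entirely before the next. The following lemma replaces mixing, and it holds for every matrix $P$.

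**Lemma 3.5** *The ideal process is recurrent with probability at least $1-2\delta$.*

**Proof:** Among any $b+1$ vectors in $\mathbb R^S$, choose a basis of their linear span with the largest volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Hence at most $S$ of the vectors fail to be spanned by the others. If the vectors are i.i.d., symmetry shows that a given one fails with probability at most $S/(b+1)\le\delta/N$.

Condition on $c$ and on the state $s$ at which window $c$ begins. List the vectors $u_w$ of the windows $w\ge c$ that begin at $s$. When these run out, continue the list with the vectors of independent windows started at $s$. By the strong Markov property the list is i.i.d., and its first entry is $u_c$. Split the next $Nb$ entries into $N$ consecutive groups of $b$. With probability at least $1-\delta$, every group spans $u_c$.

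It remains to check that these $Nb$ entries come from the phase itself. On any path, at most $SNb$ windows are followed by fewer than $Nb$ windows with the same starting state. Since $c$ is uniform and independent of the path, it is one of these with probability at most $SNb/W\le\delta$. $\square$

We return to the real process. The phase is *accurate* if every window satisfies $\|\sigma_w-Fu_w\|_\infty\le\eta$, and every window with a pending query $e$ satisfies $|g_w(y)-f_{e,y}\cdot u_w|\le\kappa$ for all $y$.

**Lemma 3.6** *The phase is accurate with probability at least $1-2\delta$.*

**Proof:** Given the past, a slot that begins at $s$ is a counted replay of entry $e$ with outcome $y$ with probability $p'f_{e,y}(s)$. So $mp'(\sigma_w(e,y)-f_{e,y}\cdot u_w)$ is a sum of martingale differences, and its second moments, summed over $y$, are at most $mp'$. Since $p'\ge q/(2L)$, Chebyshev's inequality shows that some signature errs by more than $\eta$ with probability at most $WL/(mp'\eta^2)\le\delta$.

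The pending query does not change within a window. The same argument, with $p$ in place of $p'$, shows that some reading errs by more than $\kappa$ with probability at most $W/(v\kappa^2)\le\delta$. $\square$

**Lemma 3.7** *In an accurate phase, whenever a familiar query $e$ is answered, $\hat g$ is within distance $\delta/N$ of the distribution $y\mapsto f_{e,y}\cdot u_c$.*

**Proof:** Let $\alpha$ solve (1), and put $d=u_c-\sum_w\alpha_wu_w$. Then $\|d\|_2\le S+1$. Accuracy and (1) give $\|Fd\|_\infty\le2(S+1)\eta$. Hence

$$d^\top Vd\le(S+1)^2(\lambda+4Lk\eta^2)\le2\lambda(S+1)^2.$$

By Cauchy–Schwarz and familiarity,

$$|f_{e,y}\cdot d|\le\sqrt{2C\lambda}\,(S+1)=(S+1)\kappa.$$

The errors in the readings add at most $S\kappa$ to each coordinate. So $\sum_w\alpha_wg_w$ is within $3Sk\kappa=\delta/N$ of the desired distribution in $\ell_1$. Passing to a nearest distribution at most doubles the $\ell_1$ error. $\square$

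**Proof of Theorem 3.1:** Give the run $Z_j^*$ the same coins as $Z_j$. While the two runs agree, each time the algorithm draws an answer to $e$ from $\hat g$, couple it maximally with a draw from $y\mapsto f_{e,y}\cdot B_j$. If the runs disagree or the phase ends, complete $Z_j^*$ with fresh draws. Every answer in $Z_j^*$ has the correct conditional law, which proves (i).

Next we show that an accurate and recurrent phase answers all $N$ queries. If $u_c=\sum_w\alpha_wu_w$ with $\|\alpha\|_1\le S$, accuracy implies that $\alpha$ satisfies the inequalities in (1). Suppose the first $i-1$ queries are answered before the $i$-th spanning set begins. Then query $i$ is either answered before this set ends, or is pending in all of its windows and is answered at its end. The claim follows by induction.

Let $n_j$ be the probability that phase $j$ issues a novel query. By Lemma 3.7, if $Z_j\ne Z_j^*$ then one of the following occurs.

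- A novel query is issued. This has probability $n_j$.
- No novel query is issued, but the phase is not recurrent. Then the censored process is not recurrent either, which has probability at most $3\delta$ by Lemmas 3.4 and 3.5.
- The phase is not accurate. This has probability at most $2\delta$.
- The coupling fails at a query whose two distributions are within $\delta/N$. This has probability at most $\delta$.

Lemma 3.3 gives $\sum_jn_j\le3S^2$, which proves (ii).

For (iii), there are no probes up to the end of window $c$. So $\mathbb E\,B_j(U_j)$ is the same in the real and ideal processes. In the ideal process it equals $\mathbb E\,\bar B_j(U_j)$, because $c$ is uniform and independent of the path. The latter expectation changes by at most $\delta$ on passing to the censored process, and by at most $n_j$ more on passing to the real one. $\square$

## 4 Reinforcement Learning with Simulated Resets

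We now use the simulation to obtain reward. Given $\epsilon\in(0,1]$, let

$$\gamma=\frac{\epsilon}{10^5S^2},\qquad H=\tau\lceil1/\gamma^2\rceil,$$

where $\tau$ is a $\gamma$-horizon time supplied to the agent.

**Theorem 4.1** *Consider a POMDP with $S$ states and $\gamma$-horizon time $\tau$. Let $\mathcal L$ be an $(N,k)$-learner whose queries take at most $H$ steps. Suppose that for every $B$, with resets to $B$, it outputs with probability at least $3/4$ a policy $\pi$ with $R_H^\pi(B)\ge R_H^*(B)-\gamma$. Then for any $\zeta\in(0,1)$, with probability at least $1-\zeta$, the rewards of Algorithm 2 satisfy*

$$\sum_{t=1}^Tr_t\ \ge\ (R^*-\epsilon)T-\mathrm{poly}(S,N,k,\tau,1/\epsilon)\log(2/\zeta)\qquad\text{for all }T.$$

*Each round of the algorithm makes $56S^2$ calls to $\mathcal L$. Apart from running $\mathcal L$, its queries and its policies, the computation per round is polynomial.*

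The difficulty is that a learned policy is good only from the reference belief, where the agent need not be. We therefore keep a library of policies, try them at random, and abandon a policy when its reward falls behind. (Tests of this kind are common in general reinforcement learning; see Ryabko and Hutter (2008).) A failure is cheap and a success lasts long. Running these trials as the background experiment directs the learner to the states at which the library is inadequate.

For a target level $\rho\in[0,1]$, the *lag* of $t$ steps is $t\rho$ minus their total reward. An *attempt* of $\pi$ runs $\pi$ until $H$ steps have passed or its lag exceeds $\theta=48\gamma H$. The lag of an attempt never exceeds $\theta+1$. We say that $\pi$ *covers* $s$ if an attempt from $s$ lasts $H$ steps with probability at least $1/2$.

A *round* is one execution of Algorithm 1 with $J=56S^2$, $\delta=1/56$ and $q=\gamma$. It has $M=JWm$ slots and at most $D=MH$ steps. Let $\Theta=(36JD/\epsilon)\ln(1/\zeta)$.

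```
rho := 1;  Y := 0
loop
    Library := (an arbitrary policy)
    Run one round. In each phase:
        the learner is a fresh copy of L;
        the background experiment is an attempt, at level rho,
            of a uniform entry of Library;
        at the end, the output of L, if any, is appended to Library
    Y := Y + (lag of the round) - (epsilon/2)(steps in the round)
    if Y > Theta then  rho := max(0, rho - epsilon/2);  Y := 0
end
```

**Algorithm 2:** Lifelong learning

The first lemma will also be used with other values of $\gamma$, so we state its assumptions separately.

**Lemma 4.2** *Let $0<\gamma\le1/2$, suppose $\max_BR_\tau^*(B)\le R^*+\gamma$, and define $H$ and $\theta$ as above. If $\rho\le R^*$ and $R_H^\pi(B)\ge R^*-2\gamma$, then the states covered by $\pi$ have mass at least $3/4$ under $B$.*

**Proof:** Let $\Lambda_t$ be the lag of the first $t$ steps at level $R^*$. We first show that for every strategy, every start, and every $t\le H$,

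$$\mathbb E\max(0,-\Lambda_t)\le2\gamma H.\tag{3}$$

Split the $t$ steps into blocks of length $\tau$ and a shorter remainder. Given the past, the reward of a block has mean at most $\tau(R^*+\gamma)$ and variance at most $\tau^2/4$. So $-\Lambda_t$ is at most $\gamma H+\tau$ plus a sum of martingale differences with standard deviation at most $\sqrt{H\tau}/2$. Since $\tau\le\gamma^2H$, (3) follows.

Now run $\pi$ from $B$ for all $H$ steps, and let $X$ be the event that $\Lambda_t>\theta$ for some $t\le H$. Applying (3) from the first such time gives $\mathbb E[\Lambda_H;X]\ge\theta\Pr[X]-2\gamma H$. Applying it from the start gives $\mathbb E[\Lambda_H;X^c]\ge-2\gamma H$. As $\mathbb E\Lambda_H\le2\gamma H$, we obtain $\Pr[X]\le6\gamma H/\theta=1/8$.

An attempt at level $\rho\le R^*$ stops early only on $X$. By Markov's inequality, the uncovered states have mass at most $1/4$. $\square$

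**Lemma 4.3** *Under the assumptions of Theorem 4.1, consider a round at level $\rho\le R^*$, from any state. Its number of steps $T_0$ and its lag $\Lambda$ satisfy $\mathbb ET_0\ge D/(8J)$ and $\mathbb E\Lambda\le(\epsilon/4)\,\mathbb ET_0$.*

**Proof:** Let $U_j$ be the set of states covered by some policy in the library before phase $j$. Let $X_j$ be the event that $B_j(U_j)<3/4$. Call $Z_j^*$ *good* if its output satisfies $R_H^\pi(B_j)\ge R^*-2\gamma$. By Theorem 3.1(i), it is good with probability at least $3/4$ given $X_j$.

If $X_j$ holds, $Z_j^*$ is good, and $Z_j=Z_j^*$, then by Lemma 4.2 the new policy covers a state outside $U_j$. This happens in at most $S$ phases. So Theorem 3.1(ii) gives

$$\tfrac34\sum_j\Pr[X_j]\le S+3S^2+6\delta J.$$

Also $\mathbb EB_j(U_j)\ge\frac34(1-\Pr[X_j])$. By Theorem 3.1(iii),

$$\sum_j\mathbb E\bar B_j(U_j)\ge\tfrac34J-7S^2-7\delta J=\tfrac12J.$$

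Thus in expectation at least $M/2$ slots begin at a covered state. Such a slot runs the background experiment with probability at least $1/2$. It then picks a covering policy with probability at least $1/J$, and the attempt lasts $H$ steps with probability at least $1/2$. Hence $\mathbb ET_0\ge MH/(8J)$.

A background slot has lag at most $\theta+1\le49\gamma H$. Any other slot has lag at most $H$, and a slot is of this kind with probability at most $p+q\le2\gamma$. Therefore

$$\mathbb E\Lambda\le51\gamma MH\le408J\gamma\,\mathbb ET_0\le(\epsilon/4)\,\mathbb ET_0.\qquad\square$$

**Proof of Theorem 4.1:** Consider the first level $\rho\le R^*$, if it is reached. By Lemma 4.3, each increment of $Y$ at this level has conditional mean at most $-\epsilon D/(32J)$. Each increment lies in $[-2D,D]$. Hoeffding's lemma then shows that $\exp(\epsilon Y/(36JD))$ is a supermartingale. By the maximal inequality, $Y$ ever exceeds $\Theta$ at this level with probability at most $\zeta$.

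Outside this event, the algorithm uses at most $2/\epsilon+2$ levels, and each is at least $R^*-\epsilon/2$. At any time, the lag accumulated at a given level is at most $\Theta+D$ plus $\epsilon/2$ times the number of steps spent there. Summing over the levels,

$$\sum_{t=1}^Tr_t\ge(R^*-\epsilon)T-(2/\epsilon+2)(\Theta+D).\qquad\square$$

The next lemma shows that every connected POMDP has the horizon time that Theorem 4.1 requires.

**Lemma 4.4** *In a connected POMDP, $R_t^*(B)\to R^*$ uniformly in $B$.*

**Proof:** The upper bound is the definition of $R^*$. For the lower bound, take any $\gamma\in(0,1/2]$, and choose $\tau$ and $H$ as in Lemma 4.2. Since $\max_BR_H^*(B)\ge R^*$, there are a state $s$ and a policy $\pi$ with $R_H^\pi(s)\ge R^*$. By that lemma, $\pi$ covers $s$ at level $R^*$.

A random walk whose length is uniform in $\{0,\dots,S-1\}$ leads from any state to any other with probability at least some $a>0$, which does not depend on $\gamma$. Alternate this walk with attempts of $\pi$. Each cycle has lag at most $\theta+1+S$, and lasts at least $H$ steps with conditional probability at least $a/2$. So the expected number of cycles begun within $t$ steps is at most $2\lceil t/H\rceil/a$. It follows that

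$$\limsup_{t\to\infty}\max_B\big(R^*-R_t^*(B)\big)\le\frac2a\big(48\gamma+(1+S)\gamma^2\big).$$

Now let $\gamma\to0$. $\square$

We give one application. A POMDP is *$\omega$-observable* if the observation depends only on the state just entered, through a matrix $\mathbb O$ with $\|\mathbb O(B-B')\|_1\ge\omega\|B-B'\|_1$ for all $B,B'$. Golowich et al. (2022, Theorem 3.1) give an episodic learner for this class that works for every initial distribution. With probability at least $3/4$ it finds an $H$-step policy whose total reward is within $1/2$ of optimal. Its time and number of episodes are $(|A||O|)^{O(\ell)}$, where $\ell=\log(2HS|O|/\omega)/\omega^4$.

That learner uses an episode only through $O(\ell)$ consecutive actions and observations, or to estimate a mean reward, for which a randomly rounded bit suffices. So $k=(|A||O|)^{O(\ell)}$, and Theorem 4.1 gives the following.

**Corollary 4.5** *In a connected $\omega$-observable POMDP, given $S$, $\omega$ and $\tau$, an agent without resets can ensure with probability at least $1-\zeta$ that*

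$$\sum_{t=1}^Tr_t\ge(R^*-\epsilon)T-(|A||O|)^{O(\ell)}\log(2/\zeta)\qquad\text{for all }T.$$

*For fixed $\omega$ and $\zeta$, the last term and the computation per round are quasipolynomial in $S$, $|A|$, $|O|$, $\tau$ and $1/\epsilon$.*

## 5 Learners with Many Outcomes

A learner that keeps whole episodes has exponentially large $k$. We now show that Corollary 3.2 cannot be extended to such learners as it stands. We then show that they can be simulated if we pay for the numbers of actions and observations and allow unrestricted computation.

### 5.1 A Lower Bound

With true resets, the starting states of two queries are exchangeable. We construct a POMDP in which the direction of time can be detected at every time scale, and a learner whose queries must be run in order.

**Theorem 5.1** *Let $S$ be a multiple of 4 and let $K\ge4S$. There is a $(2,K^2)$-learner with one-step queries such that the following holds. For every agent that outputs a transcript after*

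$$T\le\min\big\{2^{S/4-1},\sqrt{K/(12S)}\big\}$$

*steps, there are a POMDP with $S$ states, $K$ actions and $K^2$ observations, and a start state, for which the law of the output is at distance at least $1/(12S)$ from every mixture of the laws $Q_B$.*

Taking $K=2^S$ rules out a cost of $\mathrm{poly}(S,N,\log k,1/\delta)$.

**Proof:** A state is a triple $(i,b_1,b_2)$, where $0\le i<S/4$ and $b_1,b_2$ are bits. Whatever the action, with probability $2^{-i}$ the state *shifts* to $(i,b_2,b_3)$ for a fresh random bit $b_3$. Otherwise it stays. Draw the start state uniformly, and define the antisymmetric function

$$\psi\big((i,b_1,b_2),(i',b_1',b_2')\big)=\mathbf 1[b_1'=b_2]-\mathbf 1[b_1=b_2'].$$

Consider the states at times $t$ and $t+g$, where $1\le g\le2^{S/4-1}$. The conditional mean of $\psi$ is $1/2$ if exactly one shift occurs between these times, and 0 otherwise. With probability $4/S$ we have $i=\lceil\log_2g\rceil$. For this $i$, exactly one shift occurs with probability $g2^{-i}(1-2^{-i})^{g-1}\ge1/6$. Hence

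$$\mathbb E\,\psi(s_t,s_{t+g})\ge\frac1{3S}.\tag{4}$$

For $a,x\in\{1,\dots,K\}$, let the $\Phi_{a,x}$ be independent uniformly random injections from the states into $\{1,\dots,K\}$. Action $a$ at state $s$ yields the observation $(x,\Phi_{a,x}(s))$ for a fresh uniform $x$.

The learner first plays action 1 and sees $(x_1,z_1)$. It then plays action $x_1$ and sees $(x_2,z_2)$. The *score* of a transcript is $\psi(\Phi_{1,x_1}^{-1}(z_1),\Phi_{x_1,x_2}^{-1}(z_2))$ if both preimages exist, and 1 otherwise. Under any $Q_B$ the two decoded states are i.i.d., so the mean score is 0.

Call the agent's view *clean* if each observed $x$ differs from all earlier ones and from all actions taken up to and including that step. This fails with probability at most $T^2/K$. A clean view uses each injection at most once, so its probability does not depend on the hidden states. Given a clean view, the hidden states therefore keep their original law. There are two cases.

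- Both reported observations were really seen, in response to the required actions. By cleanness the first was seen before the second, so by (4) the mean score is at least $1/(3S)$.
- Some reported observation was not seen in this way. It has a preimage with probability at most $S/K\le1/4$, so the mean score is at least $1/2$.

The overall mean score is thus at least $1/(3S)-2T^2/K\ge1/(6S)$. Fix injections and a start state for which this bound holds. Scores lie in $[-1,1]$, so the distance is at least $1/(12S)$. $\square$

### 5.2 A Model Based Simulation

Here we use the standard bound for prediction with a mixture (Solomonoff, 1978; Hutter, 2005). Let $\xi$ be the mixture of POMDPs in which the start state is uniform and the distributions $\Pr[\cdot,\cdot\mid s,a]$ are independent and uniform on the simplex.

The agent repeats the following for $t=1,\dots,T$. It runs the learner without acting, and answers each query by a fresh draw from the prediction of $\xi$ given the real history so far. This gives a transcript $Z_t$. It then executes one of the $N$ queries, chosen uniformly. At the end it outputs $Z_t$ for a uniformly random $t$. We do not know how to compute these predictions efficiently.

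**Theorem 5.2** *For every $k$, this agent achieves the conclusion of Corollary 3.2 with distance at most $N\sqrt{\Gamma/(2T)}$, where $\Gamma=\ln S+S^2|A||O|\ln(TH+1)$.*

**Proof:** Fix a history together with a sequence of hidden states. Suppose a pair $(s,a)$ occurs $n$ times, and its $d=S|O|$ possible results have counts $n_1,\dots,n_d$. Its factor in the true probability is at most $\binom{n}{n_1,\dots,n_d}^{-1}$. Its factor under $\xi$ is exactly this quantity divided by $\binom{n+d-1}{d-1}$, which is at most $(TH+1)^d$. Multiply over the pairs and sum over the hidden states. The true probability of any history is then at most $e^\Gamma$ times its probability under $\xi$.

Let $B_t$ be the true conditional law of the hidden state before iteration $t$. Consider the query executed in that iteration, and let $\Delta_t$ be the relative entropy of its outcome law from $B_t$ with respect to the prediction of $\xi$. The chain rule and data processing give $\sum_t\mathbb E\Delta_t\le\Gamma$.

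Couple $Z_t$ with a transcript of law $Q_{B_t}$, one answer at a time. The probability that they differ is at most the expected sum, over the $N$ queries of $Z_t$, of the distance between the true and predicted outcome laws. The executed query is uniform among these, so by Pinsker's inequality this is at most $N\sqrt{\mathbb E\Delta_t/2}$. Averaging over $t$ and using concavity completes the proof. $\square$

It remains open whether every efficient episodic learner, including those that keep whole episodes, has an efficient counterpart without resets when $|A|$ and $|O|$ are small.
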